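# THE MINIMAX EXPONENT FOR JUMP SIZES OF A REGRESSION FUNCTION UNDER UNKNOWN ERRORS WITH FINITELY MANY MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the equally spaced regression model, the mean is taken to be a Lipschitz function plus separated jumps whose sizes are bounded away from zero. The errors are iid with a bounded $l$th absolute moment, $l\ge2$. Their density is unknown, and its squared Hellinger distance from a translate by $x$ has exact order $|x|^\alpha$, $0<\alpha\le2$. Up to logarithmic factors, the minimax rate for the jump sizes is shown to be $n^{-1/(1+\alpha+\gamma)}$, where $\gamma=\gamma(\alpha,l)$ is explicit and has three phases meeting at $\alpha=1/4$, $l=4$. A known density would give $\gamma=0$. Thus the exponent $1/3$ of Wu and Chu can be improved exactly when $\alpha<2$, and then ignorance of the density always costs a power of $n$. One estimator attains the rate without knowing $\alpha$ or $l$.

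## 1. Introduction

When an intervention shifts the level of a slowly varying response, its effect is the size of a jump of the regression function. Only observations near the jump measure that size directly. All the observations, however, carry information about the errors, and sharp features of the error density can make a shift much easier to measure. We ask how much of this advantage is available when the density is unknown.

Kernel estimators of jump points and jump sizes were studied by Müller (1992) and by Wu and Chu (1993). The latter assume a Lipschitz continuous part and iid errors with a finite $l$th moment. Their best almost sure rate for the sizes is $n^{-1/3}$, apart from slowly growing factors. For the locations, the rate $n^{-1}$ is obtained by Loader (1996) and Gijbels, Hall and Kneip (1999), among others, and the spacing of the design prevents further improvement. We therefore consider the sizes.

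For densities with finite Fisher information, Beran (1974) and Stone (1975) show that a two-sample shift or a center of symmetry can be estimated efficiently without knowing the density. For adaptation to the errors in nonparametric regression, see Young, Shah and Samworth (2026). Known singular densities permit faster rates; see Ibragimov and Has'minskii (1981). Adaptive estimators with such rates are given by Jirak, Meister and Reiß (2014) for one-sided regression errors, and by Kao, Xu and Zhang (2024) and Wang and Gao (2026) under symmetry and shape conditions.

Two papers on symmetric location models are closest to this one. Gupta, Lee and Price (2023) attain the Fisher information of the unknown density smoothed at a scale of order $n^{-1/13}$. Compton and Valiant (2025) nearly attain the Hellinger two-point bound for mixtures of a few symmetric log-concave densities, and prove that this is impossible over all symmetric unimodal densities. Neither gives a matching rate in the case where adaptation fails.

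Here we determine that rate for jump sizes, up to logarithms, under a moment bound and a two-sided power condition on the Hellinger distance. No symmetry or shape condition is imposed. The number of moments enters the exponent because the informative features of a density can be spread over its tails, where there are too few data to learn them.

Section 2 describes the model and the estimator. Section 3 states the results. Section 4 constructs the least favorable errors, and Section 5 contains the proofs.

## 2. Regression settings and kernel-type estimators

The observations are
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n,\tag{2.1}$$
where
$$m(x)=r(x)+\sum_{j=1}^p d_jI_{[t_j,1]}(x),\qquad t_1<\dots<t_p.\tag{2.2}$$

The estimator improves a pilot fit in successive rounds. Each round estimates a score function from residuals and applies a moving average to transformed data. The use of an estimated smoothed score follows Stone (1975) and Gupta, Lee and Price (2023). The weight below is a continuous analogue of the flattening used in distribution testing by Diakonikolas and Kane (2016).

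Put
$$L=\lceil\log_2n\rceil,\qquad \tau=L^4/n,\qquad K(y)=1/\cosh y.$$
A number is *dyadic* if it is an integer power of 2. Split the indices into $4L+1$ subsamples according to their residues modulo $4L+1$. Subsample 0 is used in the initial step, and every round uses four new subsamples. If a step is undefined, all estimates are set to zero.

**Initial step.** Cut $\{1,\dots,n\}$ into consecutive blocks with lengths between $L^{13}$ and $2L^{13}$. In block $k$, divide the observations of subsample 0 into $L^2$ groups of size at least $L^9$, and let $T_k$ be the median of the group means. Delete every interior block for which $|T_{k+1}-T_{k-1}|>1/L$.

The maximal runs of retained indices are called *segments*, and $\hat p$ is their number minus one. Set $\hat m_i=T_k$ on each retained block $k$, and set $a=L^{-3}$.

**One round.** Stop if $a<L^6/n$. Otherwise let $Z_i=Y_i-\hat m_i$, and let $\operatorname{ave}_k$ denote the average over the retained indices of the $k$th new subsample. A *candidate* is a dyadic triple $(v,s,R)$ with
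$$L^2a\le v\le s\le1\le R\le n.$$
For each candidate, put $\chi_R(y)=\exp(-(R-|y|)_+)$ and compute
$$\omega(y)=\frac{\chi_R(y)}{\tau+\operatorname{ave}_1K((y-Z_i)/s)},\qquad \hat D(y)=\operatorname{ave}_2K'\Big(\frac{y-Z_i}{v}\Big),$$
$$\varphi(z)=\frac1v\int K\Big(\frac{y-z}v\Big)\hat D(y)\omega(y)\,dy,\qquad \hat S=-v\operatorname{ave}_3\varphi'(Z_i),$$
$$\hat V=\tau+\operatorname{ave}_3\frac1v\int K\Big(\frac{y-Z_i}v\Big)\hat D(y)^2\omega(y)^2\,dy.$$
The candidate is *accepted* if
$$\hat S>0\qquad\text{and}\qquad\frac{\hat S^2}{v^2(\hat S+\hat V)}\ge\frac{L^6}{na^3}.\tag{2.3}$$
Stop if no candidate is accepted. Otherwise take the first accepted one, in any fixed order, and transform the fourth subsample to
$$Y_i^*=\hat m_i-v\varphi(Z_i)/\hat S.\tag{2.4}$$
For each retained $i$, replace $\hat m_i$ by the average of those $Y_k^*$ in the same segment with $|k-i|\le na/L$. Add a common constant to the new values so that $\hat m_1$ is unchanged. Halve $a$ and begin another round.

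There are fewer than $L$ rounds. At the end, $\hat d_j$ is the first fitted value of segment $j+1$ minus the last fitted value of segment $j$.

## 3. Results

For nonnegative integrable functions, write
$$H(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad H_f(x)=H(f,f(\cdot-x)).$$
Fix $0<\alpha\le2$, $2\le l<\infty$ and $B\ge2$. The assumptions are as follows.

**(A.1)** The function $r$ is Lipschitz with constant $B$. The points $0,t_1,\dots,t_p,1$ are at least $1/B$ apart, and $|d_j|\ge1/B$ for each $j$.

**(A.2)** The errors are iid with density $f$, mean zero and $E|\varepsilon_1|^l\le B$.

**(A.3)** $H_f(x)\le B|x|^\alpha$ for all $x$, and $H_f(x)\ge B^{-1}|x|^\alpha$ for $|x|\le1/B$.

For large $B$, normal densities satisfy (A.3) with $\alpha=2$, and uniform and exponential densities satisfy it with $\alpha=1$. A gamma density with shape parameter below 2 satisfies it with $\alpha$ equal to that parameter.

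Let $\alpha_l=\min\{1/4,\ 2l/(7l+4)\}$, and define
$$\gamma=\begin{cases}
\dfrac{\alpha(2-\alpha)}{3l+\alpha},&\alpha\ge\alpha_l,\\[2ex]
\dfrac{4\alpha}{7l},&\alpha<\alpha_l,\ l<4,\\[2ex]
\dfrac{2\alpha(2-\alpha)}{(7-4\alpha)l+2\alpha},&\alpha<\alpha_l,\ l\ge4,
\end{cases}
\qquad u_n=n^{-1/(1+\alpha+\gamma)}.\tag{3.1}$$
The function $\gamma$ is continuous and never exceeds the expression in the first line.

Theorem 1 gives the lower bound, Theorem 2 shows that it is attained, and Theorem 3 treats a known density for comparison. The constants $C$ depend only on $\alpha$, $l$ and $B$.

**THEOREM 1.** *There is $B_0=B_0(\alpha,l)$ such that, for $B\ge B_0$ and some $C$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde d}\ \sup_{m,f}\ P\big(|\tilde d-d_1|>(\log n)^{-C}u_n\big)\ge\tfrac12.$$
*The infimum is over all estimators. The supremum is over the pairs satisfying* (A.1)–(A.3) *with $p=1$, $t_1=1/2$ and $f$ symmetric.*

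**THEOREM 2.** *For some $C$ and all large $n$, uniformly under* (A.1)–(A.3), *the estimators of Section 2 satisfy*
$$P\Big(\hat p=p\ \text{ and }\ |\hat d_j-d_j|\le(\log n)^Cu_n\text{ for all }j\le p\Big)\ge1-n^{-2}.$$
*In particular, for fixed $m$ and $f$, this event almost surely holds for all large $n$.*

**THEOREM 3.** *Let $f$ be known and satisfy* (A.2) *and* (A.3). *With $n^{-1/(1+\alpha)}$ in place of $u_n$, the bound of Theorem 1 holds with the supremum over $m$ alone, and the bound of Theorem 2 holds for an estimator that uses $f$.*

Some remarks follow.

**REMARK 1** (Improvement on the exponent $1/3$). If $\alpha=2$, then $u_n=n^{-1/3}$, so the exponent of Wu and Chu cannot be improved. If $\alpha<2$, then $0<\gamma<2-\alpha$. The optimal exponent then lies strictly between $1/3$ and $1/(1+\alpha)$, however large the finite number $l$ may be. Table 1 gives some values.

TABLE 1. *Minimax exponents, rounded to three decimals*

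| $\alpha$ | $l=2$ | $l=4$ | $l=8$ | Known $f$ |
|---|---|---|---|---|
| 0.1 | 0.886 | 0.897 | 0.903 | 0.909 |
| 0.5 | 0.619 | 0.641 | 0.653 | 0.667 |
| 1 | 0.467 | 0.481 | 0.490 | 0.500 |
| 2 | 0.333 | 0.333 | 0.333 | 0.333 |

**REMARK 2** (Interpretation of the phases). Condition (A.3) is met by oscillations of width $v$ carrying mass $v^\alpha$ at each dyadic scale. Condition (A.2) lets this mass spread over a length of about $v^{-\alpha/l}$. Each oscillation then receives about $nv^{1+\alpha+\alpha/l}$ observations. The first line of (3.1) corresponds to using the finest scale at which this number is at least one.

For $\alpha<\alpha_l$ one can do better. Most of the finer oscillations receive no observation, but the occasional close pairs of residuals are informative. The least favorable density masks these pairs with smooth bumps of mass $1/n$, which produce close pairs of their own. More masking mass forces a shorter range through (A.2), and the best compromise changes at $l=4$.

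**REMARK 3** (Scope). The powers of $\log n$ in the two bounds are not matched. The least favorable densities depend on $n$, so Theorem 1 concerns the class and not each of its members. The tuning in Section 2 is chosen for the proofs and is not intended for moderate samples.

## 4. A least favorable example

From now on $n$ is large. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ when this holds in both directions. We write $A\preceq A'$ for $A\le CL^CA'$. Put
$$\kappa=1+\alpha+\alpha/l.$$
In the first case of (3.1), $nu_n^3=n^{-(2-\alpha)/\kappa}$. In the other cases, $nu_n^3$ is smaller than this.

Let $I(g)=\int g'^2/g$. Both $H$ and $I$ are convex and homogeneous, hence subadditive, and
$$H_g(x)\le\min\Big\{2\int g,\ \ x^2I(g)/4\Big\}.\tag{4.1}$$

The construction combines two known devices. One is perturbation by random signs, as in Bickel and Ritov (1988). The other is the masking of light elements by heavy ones in closeness testing; see Batu, Fortnow, Rubinfeld, Smith and White (2013) and Chan, Diakonikolas, Valiant and Valiant (2014).

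Let $\alpha<2$, and set
$$\Lambda=\frac{L^6}{nu_n^3},\qquad v_*=\Lambda^{-1/(2-\alpha)},\qquad w=v_*^\alpha=\Lambda v_*^2.$$
Then
$$nv_*^\kappa\le L^{-3}.\tag{4.2}$$
For $j\ge0$, put $v_j=2^{-j}$ and $h_j=v_j^\alpha$. Call $j$ *hidden* if $v_j\le v_*$ and $h_j\ge1/(nu_n)$. The hidden indices are consecutive, and each is $O(L)$. For these indices define
$$\mu_j=\begin{cases}h_j,&l<4,\\ w,&l\ge4,\end{cases}\qquad R_j=\lceil L^{-2}\mu_j^{-1/l}\rceil,$$
and let $g_j$ be the dyadic number with $4\le g_j(\Lambda/\mu_j)^{1/2}<8$. Thus
$$h_j\le\mu_j\le w,\qquad R_j\asymp L^{-2}\mu_j^{-1/l},\qquad 4v_j\le g_j<8v_*.$$
For the other indices let $R_j=1$. In all cases put $\rho_j=h_j/R_j$.

Place intervals $A_0,A_1,\dots$ of lengths $R_0,R_1,\dots$ from left to right, starting at 2 and leaving gaps of length 2. If $j$ is not hidden, cut $A_j$ into *cells* $c$ of length $v_j$, each with sign $\zeta_c=1$.

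If $j$ is hidden, cut $A_j$ into *boxes* of length $g_j$, and cut the middle half of each box into cells of length $v_j$. Give these cells independent uniform signs $\zeta_c=\pm1$. Independently, give each box $k$ a Bernoulli variable $\eta_k$ with mean
$$q_j=\frac{n\mu_jg_j}{LR_j}.$$
Writing $\theta_j=n\rho_jg_j$, we have from (4.2)
$$\theta_j\le Lq_j\lesssim L^2nv_*^\kappa\le1/L.\tag{4.3}$$

Let $y_c$ and $y_k$ denote left endpoints. Summing over the cells and boxes of $A_j$, define
$$\begin{aligned}
\nu_j(y)={}&\rho_j\big(1-\operatorname{dist}(y,A_j)\big)_+^2+\frac{\rho_j}2\sum_c\zeta_c\sin\frac{2\pi(y-y_c)}{v_j}\,I_c(y)\\
&+\frac2{ng_j}\sum_k\eta_k\sin^2\frac{\pi(y-y_k)}{g_j}\,I_k(y).
\end{aligned}\tag{4.4}$$
The last sum is absent if $j$ is not hidden. Its nonzero terms are called *decoys*. A decoy has mass $1/n$ and Fisher information $O(1/(ng_j^2))$, and it is at least $1/(ng_j)$ on the cells of its box. Finally, put
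$$\nu=\sum_j\nu_j,\qquad f(y)=\frac{\nu(|y|)}{2\int\nu}.$$
This density is symmetric, and $\int\nu\ge h_0=1$.

**LEMMA 1.** *For some $B_0(\alpha,l)$, the density $f$ satisfies* (A.2) *and* (A.3) *with $B=B_0$, with probability tending to one.*

## 5. Proofs

One identity is used for both bounds. For $\alpha<\alpha_l$, let $\mu(u)=u^\alpha$ if $l<4$, and $\mu(u)=(nu^3)^{\alpha/(2-\alpha)}$ if $l\ge4$. Collecting exponents gives
$$\Psi(u):=n^2u^{4\alpha-1}(nu^3)^{3/2}\mu(u)^{2/l-1/2}=(nu^{1+\alpha+\gamma})^{\beta},\tag{5.1}$$
where $\beta=\frac72-\alpha(\frac12-\frac2l)_+/(2-\alpha)>0$.

**PROOF OF LEMMA 1.** For hidden $j$, the number of decoys in $A_j$ is binomial with mean $n\mu_j/L\ge1/(Lu_n)$. By Chebyshev's inequality, with probability $1-O(L^2u_n)$, none of these numbers exceeds twice its mean. Assume this event. Then $\int\nu\asymp1$.

The mass of $\nu_j$ is $O(\mu_j)$ for hidden $j$, and $O(h_j)$ otherwise. Before the hidden indices, the support of $\nu_j$ lies within $O(j+1)$ of zero. For hidden $j$ it lies within $O(LR_j)=O(\mu_j^{-1/l}/L)$, since $R_j$ is nondecreasing over these indices. After the last hidden index $j_0$, it lies within $O(j+\mu_{j_0}^{-1/l})$, and $\sum_{j>j_0}h_j\lesssim\mu_{j_0}$. Therefore
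$$\int y^l\nu(y)\,dy\lesssim\sum_jh_j(j+1)^l+L^{1-l}+1\lesssim1.$$

The first two terms of (4.4) together have mass $O(h_j)$ and Fisher information $O(h_j/v_j^2)$. By (4.1) and subadditivity,
$$H_f(x)\lesssim\sum_jh_j\min(1,x^2/v_j^2)+\sum_{j\text{ hidden}}\frac{\mu_j}L\min(1,x^2/g_j^2).$$
The first sum is $O(|x|^\alpha)$. The second is $O(\min(w,\Lambda x^2))$, and $\min(w,\Lambda x^2)\le|x|^\alpha$.

For $0<x\le1/16$, choose $j$ with $16x\le v_j<32x$. Cells that meet no decoy cover at least a quarter of $A_j$. For $y$ in the first eighth of such a cell,
$$\big(\sqrt{\nu(y+x)}-\sqrt{\nu(y)}\big)^2\gtrsim\rho_j.$$
Hence $H_f(\pm x)\gtrsim\rho_jR_j\asymp x^\alpha$. □

**PROOF OF THEOREM 1.** For small $u>0$, consider
$$m_0=I_{[1/2,1]},\qquad m_1(x)=m_0(x)+(u-\tfrac12+x)_+I_{[0,1/2)}(x).\tag{5.2}$$
Both satisfy (A.1), with jump sizes $1$ and $1-u$. They differ by at most $u$, and only at $n_0\le nu$ design points, which we call the *window*.

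For any fixed $f$ satisfying (A.3), the squared Hellinger distance between the two laws of the data is at most
$$Bnu^{1+\alpha}.\tag{5.3}$$
With normal errors, Le Cam's two-point inequality now settles the case $\alpha=2$.

Let $\alpha<2$, draw $f$ as in Section 4, and take $u=u_nL^{-C_1}$, with $C_1$ to be chosen. Then $n_0\to\infty$. By Lemma 1 and the two-point inequality, it suffices to show that the mixture laws of the data under $m_0$ and $m_1$ have total variation distance $o(1)$.

*Step 1: reduction to a posterior mean.* Given $\nu$, let $\Pi_1$ and $\Pi_2$ be independent Poisson processes with intensities $2n\nu$ and $2n_0\nu$. With probability tending to one they contain at least $n$ and $n_0$ points. Sample the errors outside the window from $\Pi_1$ and those inside it from $\Pi_2$, without replacement, and attach independent uniform signs. This reproduces the mixture law of the errors up to $o(1)$ in total variation.

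Put $\bar\nu=E(\nu\mid\Pi_1)$. Given $\Pi_1$, the restrictions of $\nu$ to different boxes are independent, and $\nu$ is nonrandom outside the boxes.

A Poisson process whose intensity $\lambda$ has mass $|\lambda|\le1$ is within $|\lambda|^2$, in total variation, of the process having one point with subdensity $\lambda$ and otherwise no point. The law of the latter is affine in $\lambda$. Replacing a random intensity by its mean therefore costs at most $2E|\lambda|^2$.

By (4.3), each box has $\nu$-mass $O(1/n)$. The boxes together have expected mass $O(Lw)$. So replacing the intensity of $\Pi_2$ by $2n_0\bar\nu$ changes the joint law of $(\Pi_1,\Pi_2)$ by at most a constant times
$$Lwn_0^2/n\le Lnu_n^2w=L^7v_*^2/u_n=o(1).$$
The last step uses $v_*^2\le n^{-2/\kappa}$, $u_n\ge n^{-1/(1+\alpha)}$ and $\kappa<2(1+\alpha)$.

We may thus assume that, given $\Pi_1$ and the outside errors, the window errors are iid with density $\bar\nu(|y|)/(2\int\bar\nu)$. Since $\int\bar\nu\ge1$, the distance to be bounded is at most
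$$o(1)+\Big(n_0\sup_{0\le x\le u_n}EH_{\bar\nu}(x)\Big)^{1/2}.\tag{5.4}$$

*Step 2: the effect of decoys.* Fix a hidden index and omit it from the notation. Let $\bar\zeta_c$ and $\bar\eta_k$ be posterior means, where the cell $c$ lies in box $k$. The sine in (4.4) has integral zero. Hence the likelihood does not depend on $\zeta_c$, and $\bar\zeta_c=0$, unless $\Pi_1$ has a point in $c$.

Suppose there is such a point. For every choice of signs, the likelihood ratio of $\eta_k=1$ to $\eta_k=0$ is at least
$$e^{-2}\frac{1/(ng)}{3\rho/2}\gtrsim\frac1\theta.\tag{5.5}$$
The posterior odds of a decoy are then at least a constant times $q/\theta\ge1/L$. Consequently
$$\bar\zeta_c\ne0\quad\text{implies}\quad\bar\eta_k\gtrsim1/L.\tag{5.6}$$

We next bound $E\bar\zeta_c^2$. By Jensen's inequality we may reveal all the other signs. Let $U_\pm$ and $W_\pm$ be the densities of the process in box $k$ when $\zeta_c=\pm1$, without and with a decoy. For $P_\pm=(1-q)U_\pm+qW_\pm$, the second moment of the posterior mean is
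$$\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\frac1q\int\frac{(U_+-U_-)^2}{W_+}+q\int\frac{(W_+-W_-)^2}{W_+}.$$
By (5.5), $W_+\gtrsim U_+/\theta$ wherever $U_+\ne U_-$.

The chi-square divergence between Poisson processes with intensities $\lambda_-$ and $\lambda_+$ is $\exp\{\int(\lambda_--\lambda_+)^2/\lambda_+\}-1$. The integral is at most $4n\rho v$ for $U_\pm$ and at most $2\theta n\rho v$ for $W_\pm$. Both bounds are below one by (4.3). It follows that
$$E\bar\zeta_c^2\lesssim(\theta/q+q\theta)\,n\rho v\lesssim L(h/\mu)\,n\rho v.\tag{5.7}$$

*Step 3: one hidden scale.* Write $E(\nu_j\mid\Pi_1)=F+G$, where $G$ comes from the second term of (4.4). Then $|G|\le F/2$, and subadditivity gives
$$EI(F)\lesssim1+\mu/g^2\lesssim\Lambda.$$
By (5.6), $F\succeq1/(ng)$ wherever $G\ne0$. With $\Gamma=ng\rho^2v\sum_c\bar\zeta_c^2$, we obtain
$$\int G^2/F\preceq\Gamma,\qquad\int G'^2/F\preceq\Gamma/v^2.$$
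For $x\le v$, use (4.1) and $I(F+G)\le4I(F)+4\int G'^2/F$. For $x>v$, use the triangle inequality for $H^{1/2}$ and $H(F+G,F)\le\int G^2/F$. In both cases,
$$H_{F+G}(x)\preceq x^2I(F)+\Gamma\min(1,x^2/v^2).$$
There are at most $R/v$ cells, so (5.7) yields
$$E\Gamma\preceq\frac{n^2gvh^4}{R^2\mu}\preceq\Lambda v^2\Phi(v),\qquad \Phi(v)=n^2\Lambda^{-3/2}v^{4\alpha-1}\mu^{2/l-1/2}.$$
Here $\mu=v^\alpha$ if $l<4$, and $\mu=w$ if $l\ge4$. In either case $\Phi(v)$ is proportional to $v^{\alpha/\alpha_l-1}$.

If $\alpha\ge\alpha_l$, then $\Phi(v)\le\Phi(v_*)=(nv_*^\kappa)^2\le1$. If $\alpha<\alpha_l$, then $\Phi(v)\min(v^2,u_n^2)$ is largest at $v=u_n$, and $\Phi(u_n)\preceq\Psi(u_n)=1$ by (5.1). Therefore, for $0\le x\le u_n$,
$$EH_{F+G}(x)\preceq\Lambda u_n^2\preceq1/(nu_n).$$

*Step 4: summation.* By (4.1), the scales with $v_j>v_*$ contribute $O(u_n^2v_*^{\alpha-2})=O(\Lambda u_n^2)$ to $H_{\bar\nu}(x)$. Those with $h_j<1/(nu_n)$ contribute $O(1/(nu_n))$. Adding the $O(L)$ hidden scales gives
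$$\sup_{0\le x\le u_n}EH_{\bar\nu}(x)\preceq1/(nu_n).$$
As $n_0\le nu_nL^{-C_1}$, the bound (5.4) tends to zero when $C_1$ is large enough. □

**PROOF OF THEOREM 2.** We use the following consequence of the Bernstein inequality of Pinelis and Sakhanenko (1986). Let $\bar\xi$ be the average of $k$ independent elements of a separable Hilbert space, with $\|\xi_i\|\le b$ and $k^{-1}\sum E\|\xi_i\|^2\le\sigma^2$. Then, for $t>0$,
$$P\big(\|\bar\xi-E\bar\xi\|>(\sigma t+bt^2)/4\big)\le2e^{-kt^2/64}.\tag{5.8}$$
It is applied polynomially many times, always with $kt^2\gtrsim L^2$. The total failure probability from these applications is smaller than every power of $1/n$. Unless stated otherwise, $t^2=\tau$.

*The initial step.* A group mean of errors exceeds $L^{-4}$ in absolute value with probability at most $B/L$. By Hoeffding's inequality, outside an event of probability $ne^{-L^2/8}$, every block that does not straddle a jump satisfies $|T_k-m(x_i)|\le2L^{-4}$ at all its indices.

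On this event, the block containing the first design point at or after $t_j$ is deleted, for each $j$. Only its two neighbors can be deleted with it, and no other block is deleted. Hence $\hat p=p$, every segment has length of order $n$, and $m$ is $B$-Lipschitz on each segment.

Condition on subsample 0, and put
$$c_0=m(x_1)-\hat m_1,\qquad e_i=m(x_i)-\hat m_i-c_0.$$
The number $c_0$ never changes, and $|c_0|\le1$. Initially,
$$|e_i|\le a\quad\text{for all retained }i.\tag{5.9}$$
Whenever (5.9) holds, $|\hat d_j-d_j|\lesssim a+L^{13}/n$. So it is enough to prove that each round preserves (5.9), and that $a\preceq u_n$ at termination.

Rename $\varepsilon_i+c_0$ as $\varepsilon_i$, so that $Z_i=\varepsilon_i+e_i$. This preserves (A.3) and the boundedness of the $l$th moment. The zero mean is not used again.

*Smoothed densities.* For $0<v\le1$, let $k_v=K(\cdot/v)/(\pi v)$, and put
$$f_v=k_v*f,\qquad M_v(y)=EK\Big(\frac{y-\varepsilon_1}v\Big)=\pi vf_v(y),\qquad D_v=vM_v'.$$
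Since $|K'|\le K$, we have $|D_v|\le M_v$. Also $M_v\le M_s$ for $v\le s$. Markov's inequality and the convexity of $H$ give
$$\int_{|y|>R}f_v\lesssim R^{-l},\qquad\int\chi_Rf_v\lesssim R^{-l},\qquad H(f,f_v)\lesssim v^\alpha.\tag{5.10}$$
Moreover, for $v$ below a positive constant,
$$\frac1v\int\frac{D_v^2}{M_v}=\pi v^2I(f_v)\asymp v^\alpha.\tag{5.11}$$

For the upper bound in (5.11), write $f_v'(y)=\frac12\int k_v'(x)\{f(y-x)-f(y+x)\}\,dx$. The Cauchy–Schwarz inequality gives
$$v^2f_v'(y)^2\le f_v(y)\int k_v(x)\big(\sqrt{f(y-x)}-\sqrt{f(y+x)}\big)^2dx.$$
Divide by $f_v(y)$, integrate and apply (A.3). For the lower bound, take a large constant $b$. By (4.1), (A.3) and (5.10),
$$\tfrac12bv\,I(f_v)^{1/2}\ge H_f(bv)^{1/2}-2H(f,f_v)^{1/2}\ge v^{\alpha/2}.$$

Given $v$ and a weight $\omega$, define $\langle g_1,g_2\rangle=v^{-1}\int g_1g_2\omega$, with norm $\|\cdot\|$, and set
$$S=\|D_v\|^2,\qquad N=\frac\tau v\int M_v^2\omega^2,\qquad J=\frac{S^2}{v^2(S+N)}.$$
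The quantity $J$ measures the information that a candidate can use. Three lemmas complete the proof.

**LEMMA 2.** *Suppose $\log\omega$ is Lipschitz with constant $2/v$, and $\omega M_v\lesssim1$. Then $S\lesssim1$ and, for $|x|\le v/L^2$,*
$$\|D_v(\cdot-x)-D_v\|\lesssim\sqrt S/L+n^{-2},$$
$$\|M_v(\cdot-x)-M_v+(x/v)D_v\|\lesssim(|x|/v)(\sqrt S/L+n^{-2}).$$

*Proof.* Put $b_k=\|v^kM_v^{(k)}\|>0$. Cauchy's estimate on unit discs gives $|K^{(k)}|\lesssim k!\,K$, uniformly in $k$. Thus $b_k\lesssim k!$, and in particular $S=b_1^2\lesssim1$.

Integration by parts gives $b_k^2\le b_{k-1}(b_{k+1}+2b_k)$. The boundary terms vanish because $\omega M_v^2\lesssim M_v\to0$. Hence
$$b_{k+1}/b_k\ge b_k/b_{k-1}-2.$$
If $b_2>6Lb_1$, it follows that $b_2(4L)^{L-1}\le b_{L+1}\lesssim(L+1)!$, so that $b_2\lesssim4^{-L}\le n^{-2}$. In all cases, $b_2\lesssim L\sqrt S+n^{-2}$.

Translation by $x$ multiplies the norm by at most $e^{|x|/v}$. Taylor's formula with integral remainder now gives both inequalities. □

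**LEMMA 3.** *Suppose* (5.9) *holds at the start of a round. With conditional probability $1-O(n^{-5})$, the following statements hold.*

(i) *For every candidate, $\omega\asymp\chi_R/(M_s+\tau)$ on the whole line.*

(ii) *Every candidate with $J\ge L^7/(na^3)$ is accepted.*

(iii) *If a candidate is accepted, the new fit satisfies* (5.9) *with $a/2$ in place of $a$.*

*Proof.* The mean of $K((y-Z_i)/s)$ is $M_s(y-e_i)\asymp M_s(y)$. Apply (5.8) on a grid of spacing $s$ in $[-2n^3,2n^3]$. At the grid points this gives
$$\tau+\operatorname{ave}_kK((y-Z_i)/s)\asymp\tau+M_s(y),\qquad k=1,2.$$
The logarithms of both sides are $1/s$-Lipschitz, so the relation extends to the whole interval. Outside the interval, both sides are of order $\tau$ if the errors in these subsamples are at most $n^3$ in absolute value. That fails with probability $O(n^{-5})$.

This proves (i). It also shows that $\omega M_v\lesssim1$ and $|\hat D|\omega\lesssim1$, and hence $|\varphi|\lesssim1$. Since $\log\omega$ is $2/s$-Lipschitz, Lemma 2 applies.

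Now condition on the first subsample, and let $\bar D_k=\operatorname{ave}_kD_v(\cdot-e_i)$. If a fixed function $\xi$ satisfies $|\xi|\lesssim M_v$, then $\langle\xi,K'((\cdot-Z_i)/v)\rangle$ is bounded by a constant. By the Cauchy–Schwarz inequality, its second moment is at most a constant times $v^{-1}\int\xi^2\omega^2M_v\lesssim\|\xi\|^2$. Thus (5.8) gives
$$|\langle\xi,\hat D-\bar D_2\rangle|\lesssim\|\xi\|\sqrt\tau+\tau.\tag{5.12}$$
We use this for $\xi=\bar D_3$ and for each $\xi=(v/a)\{M_v(\cdot-e_i)-M_v\}$. All these functions have norm $O(\sqrt S)$.

Next put $V=v^{-1}\int\hat D^2\omega^2M_v$. In the Hilbert space $L^2(v^{-1}\omega^2M_v\,dy)$, the summands of $\hat D$ have squared norm $O(1/\tau)$ and expected squared norm $O(N/\tau)$. The mean $\bar D_2$ has squared norm $O(S)$. By (5.8),
$$V\lesssim S+N+\tau.$$

Condition also on the second subsample. The summands of $\hat V-\tau$ are nonnegative and bounded, with means of order $V$. Those of $\hat S$ are bounded and have second moments $O(V)$. Therefore
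$$\hat V\asymp V+\tau,\qquad|\hat S-\langle\bar D_3,\hat D\rangle|\lesssim(\tau\hat V)^{1/2}.$$
Let $Q(x)=\langle M_v(\cdot-x),\hat D\rangle$, the mean of $\varphi(\varepsilon+x)$ for a new error $\varepsilon$. Combine the last display with (5.12), Lemma 2 and $\sqrt{\tau S}\le S/L+L\tau$. With $\Delta=S/L+L(\tau\hat V)^{1/2}$, the result is
$$|\hat S-S|\lesssim\Delta,\qquad|v\{Q(e_i)-Q(0)\}+e_iS|\lesssim a\Delta.\tag{5.13}$$

If $J\ge L^7/(na^3)$, then $S^2\ge L^7\tau(S+N)$, because $v\ge L^2a$ and $a\le1$. Thus $\hat V\lesssim S+N$ and $\Delta\lesssim S/L$. So $\hat S\asymp S$, and the ratio in (2.3) is at least a constant times $J$. This proves (ii).

If a candidate is accepted, then $\hat S^2\ge L^6\tau\hat V$. Now (5.13) implies $\hat S=S(1+O(1/L))$ and $\Delta\lesssim S/L$. Given the first three subsamples,
$$EY_i^*=m(x_i)-c_0-vQ(0)/\hat S+O(a/L).$$
Also $E\varphi(Z_i)^2\lesssim V$, so (2.3) gives
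$$\operatorname{var}Y_i^*\lesssim\frac{v^2\hat V}{\hat S^2}\le\frac{na^3}{L^6},\qquad|Y_i^*-EY_i^*|\lesssim\frac v{\hat S}\le\frac{na^2}{L^6}.$$
Each moving average has at least a constant times $na/L^2$ terms. By (5.8) with $t^2=L^4/(na)$, its random error is $O(a/L)$. The variation of $m$ over its window is also $O(a/L)$. The new fit therefore equals $m$ plus a common constant, up to $O(a/L)$. Restoring $\hat m_1$ gives (iii). □

**LEMMA 4.** *If statement* (i) *of Lemma 3 holds and every candidate has $J<L^7/(na^3)$, then $a\preceq u_n$.*

*Proof.* In this proof put $\Lambda=L^7/(na^3)$. Let $u$ be the least dyadic number at least $L^2a$, so that $\Lambda$ and $1/(nu^3)$ agree up to powers of $L$. Let $s$ be the least dyadic number at least $\max(u,\tau^{1/\kappa})$. We use only candidates with this $s$, and indicate their dependence on $v$ by a subscript.

*Step 1: a lower bound for $S_v$.* Let $A\subset[-R',R']$ be a set on which $\chi_R\ge1/e$, and put $h=v^{-1}\int_AD_v^2/M_v$. We claim that
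$$S_v\gtrsim\frac{vh^2}{s^{1+\alpha}+\tau R'}.\tag{5.14}$$
Let $A'$ be the part of $A$ where $M_v/v<(M_s+\tau)/(8s)$. If $A\setminus A'$ contributes at least half of $h$, then $S_v\gtrsim vh/s$. This implies (5.14), since $h\lesssim s^\alpha$ by (5.11).

Otherwise $\int_{A'}|D_v|\ge vh/2$. At each point of $A'$, either $M_s\le\tau$ or $f_v<f_s/4$. In the second case $f_s\le4(\sqrt{f_s}-\sqrt{f_v})^2$. By (5.10),
$$\int_{A'}(M_s+\tau)\lesssim\tau R'+sH(f_s,f_v)\lesssim\tau R'+s^{1+\alpha}.$$
The Cauchy–Schwarz inequality gives $(vh)^2\lesssim vS_v(\tau R'+s^{1+\alpha})$, which is (5.14).

*Step 2: the first phase.* Put $\mu=\min(s^\alpha,R^{-l})$. By (5.10) and (5.11),
$$S_v\lesssim\min(v^\alpha,\mu),\qquad N_s\lesssim\frac1s\int\chi_R\min(M_s,\tau)\lesssim\mu.\tag{5.15}$$
To bound the last integral expression by $s^\alpha$, split it at $|y|=s^{-\alpha/l}$ and use $\tau\le s^\kappa$.

Take $v=s$, $R=1$ and $A=\{|y|\le Cs^{-\alpha/l}\}$. For large $C$, (5.10) and (5.11) give $h\asymp s^\alpha$. Then (5.14) and (5.15) give $J_s\gtrsim s^{\alpha-2}$, and hence
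$$s^{\alpha-2}\lesssim\Lambda.\tag{5.16}$$
If $s=u$, this yields $u\preceq n^{-1/(1+\alpha)}\le u_n$. Otherwise $s^\kappa\asymp\tau$, and (5.16) yields $nu^3\preceq n^{-(2-\alpha)/\kappa}$. This proves the lemma when $\alpha\ge\alpha_l$.

*Step 3: choice of a range.* It remains to treat $\alpha<\alpha_l$ with $s^\kappa\asymp\tau$. For $v=u$, at least half of the integral in (5.11) comes from $|y|\le Cu^{-\alpha/l}$. Cover this set by $\{|y|\le2\}$, assigned to $R=1$, and by $O(L)$ shells $\{R<|y|\le2R\}$ with $R\ge2$ dyadic. One of these sets has $h\succeq u^\alpha$. Fix its value of $R$. Then $R\le n$ and $\mu\gtrsim u^\alpha$, and (5.14) gives
$$S_u\succeq nu^{1+2\alpha}\mu^{1/l}.\tag{5.17}$$

*Step 4: an upper bound for $N_v$.* Let $X$ be the maximum of $S_v/v$ over dyadic $v\in[u,s]$. We claim that, for all such $v$,
$$N_v/v\preceq\mu/s+X.\tag{5.18}$$
Use the norm $\|g\|_\circ^2=\tau\int g^2\omega^2$, which does not depend on $v$. Since $\tau\omega\le1$,
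$$N_v/v=\pi^2\|f_v\|_\circ^2,\qquad\|vf_v'\|_\circ^2\le S_v/v\le X.$$
Translation by $x$ multiplies this norm by at most $e^{2|x|/s}$. Hence $\|g-k_t*g\|_\circ\lesssim t\|g'\|_\circ$ for $t\le s/4$. Because $k_{2v}*f_v=k_v*f_{2v}$, it follows that
$$\|f_v-f_{2v}\|_\circ\lesssim\sqrt X,\qquad u\le v\le s/8.$$
For $v\ge s/4$, we have $f_v\le4f_s$, so $\|f_v\|_\circ^2\lesssim\mu/s$ by (5.15). Summing $O(L)$ differences proves (5.18).

*Step 5: the other two phases.* Put $w=\Lambda^{-\alpha/(2-\alpha)}$ and $\Sigma=\{\Lambda\min(\mu,w)\}^{1/2}$. Since $\alpha<1$, taking geometric means shows that
$$\min(\Lambda v,\ v^{\alpha-1},\ \mu/v)\le\Sigma\qquad\text{for all }v>0.\tag{5.19}$$
By (5.16), $\mu/s\le s^{\alpha-1}\lesssim\Lambda s$. Thus $\mu/s\lesssim\Sigma$.

If $X>\mu/s$, let $v$ attain the maximum defining $X$. By (5.18), $\Lambda>J_v\succeq X/v$. Together with (5.15) and (5.19), this gives $X\preceq\Sigma$. In either case, $S_u+N_u\preceq u\Sigma$. From (5.17),
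$$\Lambda>J_u\succeq n^2u^{4\alpha-1}\Lambda^{-1/2}\,\frac{\mu^{2/l}}{\min(\mu,w)^{1/2}}.$$
If $l\ge4$, the last fraction is at least $w^{2/l-1/2}$. If $l<4$, it is at least $\mu^{2/l-1/2}\gtrsim u^{\alpha(2/l-1/2)}$. In both cases $\Psi(u)\preceq1$, and (5.1) gives $a\le u\preceq u_n$. □

Apply Lemma 3 to the successive rounds. Outside an event of probability $O(Ln^{-5})$, (5.9) holds throughout. At termination, either $a<L^6/n$ or no candidate is accepted. In the second case, Lemma 3(ii) and Lemma 4 give $a\preceq u_n$. This proves the probability bound, and the Borel–Cantelli lemma gives the almost sure statement. □

**PROOF OF THEOREM 3.** The lower bound follows from (5.2) and (5.3).

For the upper bound, keep the initial step, but do not restore $\hat m_1$ after each round. In the analysis take $c_0=0$. Let $v$ be the least dyadic number at least $L^2a$, and use the known quantities
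$$\omega=1/M_v,\qquad\hat D=D_v,\qquad\hat S=\hat V=S.$$
Then $|\varphi|\le\pi$, $E\varphi(Z_i)^2\lesssim S$ and $Q(0)=v^{-1}\int D_v=0$.

Whenever (2.3) holds, $S\ge\tau$, and Lemma 2 gives $EY_i^*=m(x_i)+O(a/L)$. The bounds on the moving averages in Lemma 3 apply unchanged, so (5.9) is preserved. By (5.11), $S\asymp v^\alpha$. The procedure therefore stops only if $a<L^6/n$ or $v^{\alpha-2}\lesssim L^6/(na^3)$. In both cases $a\preceq n^{-1/(1+\alpha)}$. □
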